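# ON SECOND-ORDER CONDITIONS FOR NONCONVEX FUNCTIONS OF EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of an arbitrary $C^2$ function of the ordered eigenvalues of a $C^2$ family of real symmetric matrices. We give a second-order condition that is necessary and sufficient for quadratic growth at a stationary point. No transversality, strict complementarity or convexity is assumed. If transversality fails by $\delta$ dimensions, the condition uses $\delta+1$ Lagrange multipliers for each critical direction. One multiplier per direction is enough when $\delta\le1$, but not always when $\delta=2$. The condition can also be tested along arcs $x^*+s^Ny+\dots+s^{2N}y_N$. For eigenvalues of total multiplicity $r$, we show that the worst case requires $N=2^{\Theta(r^2)}$.

## 1. Introduction.

Minimizers of functions of eigenvalues often lie at points where several eigenvalues coincide. The classical second derivative test does not apply at such points. Shapiro and Fan [10, Theorem 3.1] found a substitute for the sum of the $c$ largest eigenvalues of a matrix $\mathcal A(x)$. They assume that $\mathcal A$ is transversal to a manifold of matrices with a multiple eigenvalue. They also assume strict complementarity, $0\prec B\prec I$, for the multiplier matrix $B$. Local optimality then follows if the Hessian of the Lagrangian is positive on the tangent space of the set where the multiplicity is constant.

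For this objective both assumptions have since been removed. Bonnans, Cominetti and Shapiro [5] obtained conditions without a gap by testing along parabolas, a method that goes back to Ben-Tal and Zowe [3]. The corresponding second epi-derivatives were calculated in [13] and [8]. These exact results for compositions use convexity of the outer function. Convexity is lost for an interior eigenvalue of a cluster, for a gap inside a cluster, and for a sum of eigenvalues with weights that are not in decreasing order.

Less is known in the nonconvex case. Berkolaiko and Zelenko [4] classify the nondegenerate critical points of a single eigenvalue under transversality. Ding, Sarabi and Wang [7] calculate second subderivatives of nonconvex spectral functions at regular subgradients, with the matrix itself as the variable. Benko and Mehlitz [2] give lower estimates for general compositions, with equality under a surjectivity assumption. We know of no exact condition for general eigenvalue functions that dispenses with both convexity and transversality.

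Our purpose is to give such a condition and to determine how far it can be simplified. We measure the failure of transversality by an integer $\delta$, which is introduced in §2. In §3 we characterize quadratic growth by means of $\delta+1$ multipliers. In §4 we show that one multiplier per direction suffices if $\delta\le1$. It also suffices for any $\delta$ if majorized multipliers exist and all of them satisfy a simple spectral condition. The latter case contains the known result for sums of the largest eigenvalues, for which we claim nothing new. In §5 we show that parabolas are inadequate in general, and we find the order of the arcs that replace them, up to a constant factor in the exponent.

The setting is as follows. Let $\mathcal A$ be a $C^2$ mapping from $\mathbb R^m$ into the real symmetric $n\times n$ matrices, with eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_n(x)$. Choose some or all of the distinct eigenvalues of $\mathcal A(x^*)$, say $\mu_1,\dots,\mu_b$. Let their multiplicities be $r_1,\dots,r_b$, and put $r=\sum r_a$. Let $\lambda(x)\in\mathbb R^r$ list the eigenvalues that equal one of the $\mu_a$ at $x^*$, cluster by cluster and in decreasing order within each cluster. We study the problem

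$$\min_x f(x),\qquad f(x)=F(x,\lambda(x)),\tag{1.1}$$

where $F$ is any $C^2$ function. We say that *quadratic growth* holds at $x^*$ if $f(x)\ge f(x^*)+\alpha\|x-x^*\|^2$ near $x^*$ for some $\alpha>0$.

The problem of [10] corresponds to the single cluster $\lambda_{p+1},\dots,\lambda_q$ containing $\lambda_c$. The $C^2$ function $\lambda_1+\dots+\lambda_p$ is then absorbed into the dependence of $F$ on $x$.

## 2. Transversality defect.

This section reduces (1.1) to a homogeneous model and establishes two topological properties of that model.

Let $\mathcal S$ be the space of block diagonal symmetric matrices with blocks of orders $r_1,\dots,r_b$, with inner product $\langle B,Z\rangle=\operatorname{tr}BZ$. Let $\mathcal I\subset\mathcal S$ consist of the matrices whose blocks are multiples of the identity. For $Z\in\mathcal S$, the vector $\lambda(Z)$ lists the eigenvalues block by block in decreasing order. It is a Lipschitz continuous, positively homogeneous function of $Z$.

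Let the columns of $E_a$ be an orthonormal basis of the eigenspace of $\mu_a$. Write $A'=D\mathcal A(x^*)y$ and $A''=D^2\mathcal A(x^*)[y,y]$. Define $Ly\in\mathcal S$ and $Q(y)\in\mathcal S$ by their blocks

$$(Ly)_a=E_a^TA'E_a,\qquad Q(y)_a=E_a^T\big[A''+2A'(\mu_aI-\mathcal A(x^*))^\dagger A'\big]E_a .$$

The eigenvalues of $\mathcal A(x^*)+\Delta$ near $\mu_a$ agree, up to $O(\|\Delta\|^3)$, with those of
$$\mu_aI+E_a^T[\Delta+\Delta(\mu_aI-\mathcal A(x^*))^\dagger\Delta]E_a$$
(see [14], or [7, Proposition 2.1]). Hence

$$\lambda(x^*+y)=\lambda(x^*)+\lambda\big(Ly+\tfrac12Q(y)\big)+o(\|y\|^2).\tag{2.1}$$

Put $g=\nabla_xF$ and $w=\nabla_\lambda F$, all derivatives of $F$ being taken at $(x^*,\lambda(x^*))$. We call the components $w_{ak}$ of $w$ the *weights*, and we set

$$h(Z)=w^T\lambda(Z),\qquad W_{ak}=w_{a1}+\dots+w_{ak}.$$

The directional derivative of $f$ is $f'(x^*;y)=g^Ty+h(Ly)$. The point $x^*$ is *stationary* if $f'(x^*;\cdot)\ge0$. Every local minimizer is stationary. A direction $y$ is *critical* if $f'(x^*;y)=0$.

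*Definition.* The *transversality defect* $\delta$ at $x^*$ is the codimension in $\mathcal S$ of the space $\mathcal R=L\mathbb R^m+\mathcal I$.

Thus $\delta=0$ is the transversality condition of [10, Theorem 2.2]. By a *multiplier* we mean any solution $B\in\mathcal S$ of the linear equations

$$g+L^*B=0,\qquad \operatorname{tr}B_a=W_{ar_a},\quad a=1,\dots,b.\tag{2.2}$$

These are the analogues of equations (3.4) of [10]. Put

$$e_B(Z)=h(Z)-\langle B,Z\rangle,\qquad H(B,y)=\langle B,Q(y)\rangle+D^2F\big[(y,\lambda(Ly)),(y,\lambda(Ly))\big].$$

For the problem of [10], $H(B,\cdot)$ is the Hessian form of the Lagrangian. The trace equations in (2.2) give $e_B(Z+J)=e_B(Z)$ for $J\in\mathcal I$.

We shall calculate the second subderivative [9, Chapter 13]

$$f''(y)=\liminf_{t\downarrow0,\ y'\to y}\frac{f(x^*+ty')-f(x^*)}{t^2/2}.$$

By compactness of the unit sphere, quadratic growth holds if and only if $f''(y)>0$ for all $y\ne0$. At a local minimizer $f''\ge0$. At a stationary point $f''(y)=+\infty$ unless $y$ is critical.

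**PROPOSITION 2.1.** *Let $x^*$ be stationary. Then the multipliers form a nonempty affine space parallel to $\mathcal R^\perp$. For every multiplier $B$ we have $e_B\ge0$ on $\mathcal R$ and*

$$f(x^*+y)-f(x^*)=e_B\big(Ly+\tfrac12Q(y)\big)+\tfrac12H(B,y)+o(\|y\|^2).\tag{2.3}$$

*If $y$ is critical, then $e_B(Ly)=0$ and $f''(y)=H(B,y)+\psi$, where $\psi$ is the finite number*

$$\psi=\liminf_{t\downarrow0,\ X\to Ly,\ X\in\mathcal R}\ \frac{e_B(X+tQ(y))}{t}.\tag{2.4}$$

*Proof.* The function $h$ is linear on $\mathcal I$. If $Ly+J=0$ with $J\in\mathcal I$, then stationarity in the directions $\pm y$ gives $g^Ty=h(J)$. Therefore $Ly+J\mapsto h(J)-g^Ty$ is a well-defined linear functional on $\mathcal R$. The multipliers are exactly its extensions to $\mathcal S$.

For a multiplier $B$ we have $e_B(Ly+J)=f'(x^*;y)\ge0$. Formula (2.3) follows from (2.1) and the Taylor expansion of $F$.

By (2.3) and the homogeneity and Lipschitz continuity of $e_B$,

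$$\frac{f(x^*+ty')-f(x^*)}{t^2/2}=H(B,y)+\frac{e_B\big(Ly'+\frac t2Q(y)\big)}{t/2}+o(1)\tag{2.5}$$

as $t\downarrow0$ and $y'\to y$. The mapping $(y',J)\mapsto Ly'+J$ is open onto $\mathcal R$, so (2.5) gives (2.4). Finally, $|\psi|\le K\|Q(y)\|$, where $K$ is a Lipschitz constant of $e_B$. ∎

Every $Z\in\mathcal S$ can be written as $J+\sum\gamma_{ak}P_{ak}$. Here $J\in\mathcal I$, $\gamma_{ak}\ge0$, and for each $a$ the $P_{ak}$, $1\le k<r_a$, are nested orthogonal projectors of rank $k$ in block $a$. If $B$ satisfies the trace equations in (2.2), then for any such representation

$$e_B(Z)=\sum_{a,k}\gamma_{ak}\big(W_{ak}-\langle B,P_{ak}\rangle\big).\tag{2.6}$$

Consider the compact convex set $\mathcal B=\{B:e_B\ge0\text{ on }\mathcal S\}$, which may be empty. By (2.6) and Ky Fan's maximum principle, $B\in\mathcal B$ if and only if the trace equations hold and $\beta=\lambda(B)$ satisfies

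$$\beta_{a1}+\dots+\beta_{ak}\le W_{ak},\qquad 1\le k<r_a,\quad 1\le a\le b.\tag{2.7}$$

We call the multipliers that belong to $\mathcal B$ *majorized*, and we denote their set by $\Lambda$. For the problem of [10] with $c<q$, (2.7) says that $0\preceq B\preceq I$.

We need the following standard fact.

(O) *If $D$ is a local maximizer of $\langle B,\cdot\rangle$ on the orbit of $D$ under block orthogonal conjugation, then $B$ and $D$ have a common eigenbasis in which both diagonals are nonincreasing in every block.*

Indeed, the first-order condition is $BD=DB$. In a common eigenbasis, rotating two vectors of one block through an angle $\theta$ changes $\langle B,D\rangle$ by $-(\beta_i-\beta_j)(d_i-d_j)\sin^2\theta$. All products $(\beta_i-\beta_j)(d_i-d_j)$ within a block are therefore nonnegative, which gives (O).

Although $e_B$ need not be convex, it has two properties of convex functions.

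**PROPOSITION 2.2.** *Let $B$ satisfy the trace equations in (2.2).*

(i) *The set $\{e_B<0\}$ is empty or path connected.*

(ii) *If $e_B(D)=0$ and $e_B\ge0$ near $D$, then $B\in\mathcal B$.*

*Proof.* (i) Fix an ordered eigenbasis of $B$, and let $P^*_{ak}$ be the projector onto its first $k$ vectors in block $a$. Suppose $e_B(Z)<0$. Some projector $P=P_{ak}$ in (2.6) then has $\langle B,P\rangle>W_{ak}$. By (2.6), $e_B$ is negative on the segment from $Z$ to $P$.

In the compact manifold of rank $k$ projectors of block $a$, take the component of the open set $\{\langle B,\cdot\rangle>W_{ak}\}$ that contains $P$. The maximum of $\langle B,\cdot\rangle$ over the closure of this component is attained in the component, and hence at a local maximizer. By (O), that maximizer projects onto $k$ leading eigenvectors of $B_a$. Such projectors form either a point or a Grassmannian of one eigenspace of $B_a$. This is a connected set on which $\langle B,\cdot\rangle$ is constant. Hence $Z$ is joined to $P^*_{ak}$ within $\{e_B<0\}$.

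By (2.6), $e_B$ is affine on the segment between any two of the projectors $P^*_{ak}$. This proves (i).

(ii) The function $h$ is constant on the orbit of $D$, so (O) applies. Form the projectors $P_{ak}$ from the common eigenbasis. For $t\ge0$, (2.6) gives
$$e_B(D+tP_{ak})=t(W_{ak}-\beta_{a1}-\dots-\beta_{ak}).$$
Taking $t$ small yields (2.7). ∎

## 3. Optimality conditions.

We now derive the general second-order condition. The set $\Lambda$ can be empty even when quadratic growth holds, so a single linear minorant of $h$ is not always available. We use instead the minimum of several linear functions. This is a local, polyhedral version of the lower concave approximations of Demyanov and Rubinov [6].

*Definition.* Multipliers $B_0,\dots,B_\delta$ form an *admissible family* at a critical direction $y$ if

$$h(Z)\ge\min_{0\le j\le\delta}\langle B_j,Z\rangle\quad\text{for all }Z\in\mathcal S\text{ near }Ly.\tag{3.1}$$

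Here $j$ numbers the multipliers, not their blocks. Admissibility involves only first derivatives of the data at $x^*$.

**THEOREM 3.1.** *Let $x^*$ be a stationary point of (1.1) with transversality defect $\delta$. For every critical direction $y$,*

$$f''(y)=\sup\Big\{\min_{0\le j\le\delta}H(B_j,y):\ B_0,\dots,B_\delta\text{ admissible at }y\Big\}.\tag{3.2}$$

*Consequently, quadratic growth holds at $x^*$ if and only if every nonzero critical direction $y$ has an admissible family such that*

$$H(B_j,y)>0,\qquad j=0,\dots,\delta.\tag{3.3}$$

*Proof.* Take an admissible family. For $y'$ near $y$ and small $t>0$, one of the functions $e_{B_j}$ is nonnegative at $Ly'+\frac t2Q(y)$. Applying (2.5) with that multiplier gives $f''(y)\ge\min_jH(B_j,y)$.

For the reverse inequality, fix a multiplier $\bar B$. Write $e=e_{\bar B}$, $D=Ly$ and $Q=Q(y)$. Let $\psi$ be given by (2.4), let $K$ be a Lipschitz constant of $e$, and let $G$ be the orthogonal projection of $Q$ onto $\mathcal R^\perp$. We look for multipliers $B_j=\bar B+C_j$ with $C_j\in\mathcal R^\perp$. Then (3.1) reads $e\ge\min_j\langle C_j,\cdot\rangle$ near $D$, and
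$$H(B_j,y)=H(\bar B,y)+\langle C_j,G\rangle .$$

Suppose first that $G=0$. Taking $X=D-tQ$ in (2.4) gives $\psi\le0$. Let $C_0,\dots,C_\delta$ be the vertices of a simplex in $\mathcal R^\perp$ that contains the ball of radius $K$ about the origin. If $Z=X+Y$ with $X\in\mathcal R$ and $Y\in\mathcal R^\perp$, then
$$e(Z)\ge-K\|Y\|\ge\min_j\langle C_j,Z\rangle .$$
The family is thus admissible, and $H(B_j,y)=H(\bar B,y)\ge f''(y)$ for all $j$.

Now suppose that $G\ne0$, and take any $\alpha<\psi$. Since $Q-G\in\mathcal R$, (2.4) gives

$$e(X+tG)\ge\alpha t\quad\text{for }X\in\mathcal R\text{ near }D\text{ and small }t\ge0.\tag{3.4}$$

The space $\mathcal Y=\mathcal R^\perp\cap G^\perp$ has dimension $\delta-1$. Let $Y_1,\dots,Y_\delta$ be the vertices of a simplex in $\mathcal Y$ that contains the ball of radius $2K$ about the origin. Choose $\alpha'\ge\alpha$ with $\alpha+\alpha'\ge2K\|G\|$, and put

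$$C_0=\alpha'G/\|G\|^2,\qquad C_j=\alpha G/\|G\|^2+Y_j,\quad j=1,\dots,\delta.$$

Write a matrix $Z$ near $D$ as $X+tG+Y$, with $X\in\mathcal R$ and $Y\in\mathcal Y$. Then

$$\min_j\langle C_j,Z\rangle\le\min\{\alpha't,\ \alpha t-2K\|Y\|\}.\tag{3.5}$$

If $t\ge0$, then $e(Z)\ge\alpha t-K\|Y\|$ by (3.4). If $t<0$, then $e(X)\ge0$ gives

$$e(Z)\ge Kt\|G\|-K\|Y\|\ge\tfrac12\alpha't+\tfrac12\big(\alpha t-2K\|Y\|\big).$$

In both cases $e(Z)$ is at least the right-hand side of (3.5), so the family is admissible. Moreover, $\min_jH(B_j,y)=H(\bar B,y)+\alpha$. Letting $\alpha\uparrow\psi$ proves (3.2). The last assertion follows from the characterization of quadratic growth by $f''$. ∎

Let us compare this with Theorem 3.1 of [10]. Its assumptions give $\delta=0$ and a multiplier $B$ for which all inequalities (2.7) are strict. Hence $x^*$ is stationary and $B$ alone is admissible. By (2.6), $y$ is critical exactly when $Ly\in\mathcal I$, that is, when $y$ is tangent to the manifold of constant multiplicity. Thus (3.3) becomes condition (3.13) of [10].

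The number $\delta+1$ cannot be lowered in general. Take $\mathcal A(x)=\|x\|^2I_r$ with $r\ge2$, $f=\lambda_r$ and $x^*=0$. Quadratic growth holds, $L=0$, and $\delta=r(r+1)/2-1$. Condition (3.1) requires $\min_j\langle B_j,Z\rangle<0$ for every nonzero traceless $Z$. On a space of dimension $\delta$ this takes at least $\delta+1$ linear functions.

## 4. Conditions with one multiplier.

Condition (3.1) can be hard to verify. We describe two situations in which it can be replaced by the explicit inequalities (2.7).

Call $B\in\mathcal B$ *regular* if, for every pair $(a,k)$ with $w_{ak}<w_{a,k+1}$, either $\beta_{ak}>\beta_{a,k+1}$ or the corresponding inequality (2.7) is strict. The matrices in $\mathcal B$ that are not regular form a compact set.

**PROPOSITION 4.1.** *If a regular matrix $B$ maximizes $\langle\cdot,Z\rangle$ over $\mathcal B$, then $h(Z)=\langle B,Z\rangle$.*

*Proof.* The set $\mathcal B$ is a product over the blocks, so we consider one block and omit the index $a$. It is also invariant under orthogonal conjugation. By (O) we may therefore assume that $B=\operatorname{diag}\beta$ and $Z=\operatorname{diag}z$, with both vectors nonincreasing.

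Call an index $k$ *tight* if $\beta_1+\dots+\beta_k=W_k$. Suppose that $k$ is tight and $\beta_k=\beta_{k+1}$. The neighboring constraints give $w_k\le\beta_k=\beta_{k+1}\le w_{k+1}$. By regularity these four numbers are equal. Hence $k-1$ and $k+1$ are also tight.

Now let $z_k>z_{k+1}$. Adding $\varepsilon>0$ to $\beta_k$ and subtracting it from $\beta_{k+1}$ increases $\langle B,Z\rangle$. The resulting matrix is therefore outside $\mathcal B$, however small $\varepsilon$ is. It follows that there is an index set $I$, of some size $j$, with
$$k\in I,\qquad k+1\notin I,\qquad \sum_{i\in I}\beta_i=W_j .$$
Then $j$ is tight, and $I$ indexes $j$ largest entries of $\beta$. If $j<k$, this forces $\beta_j=\dots=\beta_k$. If $j>k$, it forces $\beta_{k+1}=\dots=\beta_{j+1}$. In either case tightness passes from $j$ to $k$ by the preceding paragraph.

Thus $k$ is tight whenever $z_k>z_{k+1}$, and (2.6) gives $e_B(Z)=0$. ∎

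The first case of the next theorem is a relative of the S-lemma. Its connectedness argument is modeled on those of Westwick [15] and Yuan [16].

**THEOREM 4.2.** *Let $x^*$ be a stationary point of (1.1). Suppose that either*

(a) *$\delta\le1$, or*

(b) *$\Lambda$ is nonempty and all its elements are regular.*

*Then $\Lambda\ne\emptyset$, and for every critical direction $y$,*

$$f''(y)=\max_{B\in\Lambda}H(B,y).\tag{4.1}$$

*Nonnegativity of this maximum for all critical $y$ is necessary for local optimality. Its positivity for all nonzero critical $y$ is necessary and sufficient for quadratic growth.*

*Proof.* By (2.5), $f''(y)\ge H(B,y)$ for every $B\in\Lambda$. It remains to prove nonemptiness of $\Lambda$ and the reverse inequality. We keep the notation of the proof of Theorem 3.1.

(a) If $\delta=0$, the multiplier is unique and belongs to $\Lambda$ by Proposition 2.1. Then (4.1) is (3.2).

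Let $\delta=1$, and let the unit matrix $C$ span $\mathcal R^\perp$. Define

$$\Theta_\pm=\{\theta\in\mathbb R:\ e_{\bar B+\theta C}(Z)<0\text{ for some }Z\text{ with }\pm\langle C,Z\rangle>0\}.$$

Both sets are open. Both are nonempty, as one sees by taking $Z=\pm C$. They are disjoint, because $\{e_{\bar B+\theta C}<0\}$ is connected by Proposition 2.2(i) and does not meet the hyperplane $\mathcal R$. Since $\mathbb R$ is connected, some $\theta$ belongs to neither set, and then $\bar B+\theta C\in\Lambda$. We may therefore choose $\bar B\in\Lambda$, so that $e\ge0$ on $\mathcal S$.

If $\psi\le0$, then $f''(y)\le H(\bar B,y)$ and we are done. Otherwise $G\ne0$. Take $0<\alpha<\psi$ and put $B=\bar B+\alpha G/\|G\|^2$. Every $Z$ near $D$ has the form $X+tG$ with $X\in\mathcal R$, and
$$e_B(Z)=e(Z)-\alpha t .$$
This is nonnegative for $t\ge0$ by (3.4), and for $t<0$ because $e\ge0$. Proposition 2.2(ii) now shows that $B\in\Lambda$. Since $H(B,y)=H(\bar B,y)+\alpha$ and $\Lambda$ is compact, letting $\alpha\uparrow\psi$ proves (4.1).

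(b) Choose $\bar B\in\Lambda$ and put $\phi(Z)=\max_{B\in\mathcal B}\langle B-\bar B,Z\rangle$. The function $\phi$ is sublinear and satisfies $0\le\phi\le e$. In particular $\phi(D)=0$. By the minimax theorem,

$$v:=\max_{B\in\Lambda}\langle B-\bar B,Q\rangle=\inf_{X\in\mathcal R}\phi(X+Q).$$

We must show that $\psi\le v$.

Let $\Pi$ be the orthogonal projector onto $\mathcal R$. For $B\in\mathcal B$, we have $\Pi(B-\bar B)=0$ exactly when $B\in\Lambda$. By compactness there is $\eta>0$ such that every $B\in\mathcal B$ with $\|\Pi(B-\bar B)\|<\eta$ is regular.

Take $0<\varepsilon<\eta^2/2$, and choose $X_0\in\mathcal R$ with $\phi(X_0+Q)\le v+\varepsilon$. For $\tau>0$, sublinearity gives $\phi(\tau D+X_0+Q)\le v+\varepsilon$. Let $X_\tau$ minimize
$$\phi(X+Q)+\tfrac12\|X-\tau D-X_0\|^2$$
over $X\in\mathcal R$. Then

$$\phi(X_\tau+Q)\le v+\varepsilon,\qquad \|X_\tau-\tau D-X_0\|\le\sqrt{2\varepsilon}<\eta .$$

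The optimality condition for $X_\tau$ gives a maximizer $B$ of $\langle\cdot,X_\tau+Q\rangle$ over $\mathcal B$ with $\Pi(B-\bar B)=\tau D+X_0-X_\tau$. This $B$ is regular, so Proposition 4.1 yields
$$e(X_\tau+Q)=\phi(X_\tau+Q)\le v+\varepsilon .$$
Take $t=1/\tau$ and $X=X_\tau/\tau$ in (2.4), and let $\tau\to\infty$. We obtain $\psi\le v+\varepsilon$, and $\varepsilon$ is arbitrarily small. ∎

If the weights are nonincreasing in every block, then $h$ is convex. Stationarity then implies $\Lambda\neq\emptyset$, and regularity holds vacuously. Part (b) thus recovers the known condition of [5] for sums of the largest eigenvalues.

The bound in (a) is sharp. The example at the end of §3 with $r=2$ has $\delta=2$, quadratic growth, and $\Lambda=\emptyset$.

Nor can regularity be omitted from (b). For $f=\lambda_2-\lambda_3$ at a triple eigenvalue, (2.7) gives $\mathcal B=\{0\}$. If $\mathcal A(x)=x^2\operatorname{diag}(1,1,0)$, then $f(x)=x^2$, whereas $\Lambda=\{0\}$ and $H(0,y)=0$.

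## 5. Tests along arcs.

For convex $h$, the number $f''(y)$ is an infimum of second derivatives along parabolas [5], [8]. In this section we determine which curves are needed for general weights.

By an *arc of ramification $N$* with direction $y\ne0$ we mean a curve

$$x(s)=x^*+s^N(y+sy_1+\dots+s^Ny_N),\qquad s\downarrow0.\tag{5.1}$$

Parabolas are the arcs with $N=1$. The *value* of the arc is the limit of $2[f(x(s))-f(x^*)]/s^{2N}$. At a stationary point, (2.5) shows that for any multiplier $B$ the value equals

$$H(B,y)+\lim_{s\downarrow0}2s^{-N}e_B\big(L(y+sy_1+\dots+s^Ny_N)+\tfrac12s^NQ(y)\big).\tag{5.2}$$

The expression under the limit is semialgebraic in $s$ and bounded below. Hence the value exists in $(-\infty,+\infty]$. By definition it is at least $f''(y)$.

We use the quantitative curve selection lemma of Basu and Roy [1]. Let $S\subset\mathbb R^l$ be a semialgebraic set described without quantifiers by polynomials of degree at most $d$, and let $z$ belong to its closure. The lemma provides a semialgebraic path that starts at $z$, otherwise lies in $S$, and is contained in an algebraic curve of degree at most $(C_0d)^{4l+3}$. Here $C_0$ is an absolute constant.

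**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. If $x^*$ is a stationary point of (1.1) and $y\ne0$ is critical, then some arc with direction $y$ and ramification $N\le2^{Cr^2}$ has value $f''(y)$. Hence quadratic growth holds at $x^*$ if and only if all arcs of ramification at most $2^{Cr^2}$ have positive value.*

*Proof.* Fix a multiplier $B$, and let $\psi$ be given by (2.4). Consider the quadruples $(t,\varepsilon,U,\xi)$ in which $U$ is block orthogonal, $\xi\in\mathbb R^r$ is nonincreasing in each block, and $Z=U\operatorname{diag}(\xi)U^T$ satisfies

$$t>0,\qquad Z-tQ(y)\in\mathcal R,\qquad w^T\xi-\langle B,Z\rangle\le(\psi+\varepsilon)t .$$

They form a set described by polynomials of degree at most $3$ in at most $r^2+r+2$ variables. By (2.4) and compactness of the orthogonal group, its closure contains a point with $t=\varepsilon=0$ and $Z=Ly$.

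Apply the curve selection lemma at this point. Near its starting point the path can be parametrized by $t$, and its coordinates are convergent power series in $t^{1/N}$. Take $N$ minimal. Multiplying $t^{1/N}$ by the $N$th roots of unity then gives, for generic small $t$, $N$ distinct points of the algebraic curve on one hyperplane $t=\text{const}$. Hence $N$ does not exceed the degree of the curve, which is at most $2^{Cr^2}$.

Substitute $t=s^N/2$ and expand
$$Z-tQ(y)=Ly+sX_1+\dots+s^NX_N+o(s^N).$$
Each $X_j$ belongs to $\mathcal R$, so $X_j=Ly_j+J_j$ with $J_j\in\mathcal I$. Along the path $e_B(Z)\le(\psi+o(1))t$. By (5.2), the arc with these coefficients $y_j$ has value at most $H(B,y)+\psi=f''(y)$. ∎

The bound does not depend on $m$ or $n$. We show next that the order $r^2$ of its exponent cannot be improved, even for a single eigenvalue of a quadratic matrix polynomial.

Repeated squaring is a familiar source of exponential behavior in semidefinite problems [12]. Used directly, it spends a row of the matrix on each squaring and gives only $2^{O(r)}$. We fit $k^2$ squarings into one product of matrices of order $O(k)$. The placement of the entries comes from Strassen's degeneration of matrix multiplication [11]. We number the variables so that every unwanted product is negligible.

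**THEOREM 5.2.** *For every $k\ge1$ there is a polynomial mapping $\mathcal A$ of degree two into the symmetric matrices of order $r=6k-2$, with $\mathcal A(0)=0$, such that $f=\lambda_{2k}$ has the following properties.*

(i) *The origin is stationary, but it is not a local minimizer.*

(ii) *Every arc with direction $y$ whose ramification is not divisible by $2^{k^2}$ has value at least $\|y\|^2$.*

*Proof.* Put $\nu=k^2$. Number the pairs $(i,l)$, $1\le i,l\le k$, by
$$\pi(i,l)=ki+1-l\in\{1,\dots,\nu\}.$$
This number increases with $i$ and decreases with $l$. For $u\in\mathbb R^\nu$ write $u_{i,l}=u_{\pi(i,l)}$, and put $u_{i,l}=0$ if an index is out of range. Define a $k\times(2k-1)$ matrix $\Phi(u)$ and a $(2k-1)\times k$ matrix $\Psi(u)$ by

$$\Phi(u)_{ij}=u_{i,j-i},\qquad \Psi(u)_{jl}=u_{j-l,l},\qquad j=2,\dots,2k.$$

The $(i,l)$ entry of their product is

$$p_{\pi(i,l)}(u)=u_{i,l}^2+\sum_{d\ne0}u_{i,l+d}\,u_{i+d,l}.$$

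Each nonzero term of the sum has a factor whose number exceeds $\pi(i,l)$. It is the second factor if $d>0$ and the first if $d<0$. Therefore

$$p_\nu(u)=u_\nu^2,\qquad |p_j(u)-u_j^2|\le2k\|u\|\max_{j<i\le\nu}|u_i|\quad(j<\nu).\tag{5.3}$$

Let $T(u,t)$ be the $k\times k$ matrix with $(i,l)$ entry $u_{\pi(i,l)+1}$, where $u_{\nu+1}$ stands for $t$. The matrix $R(u,t)=T(u,t)-\Phi(u)\Psi(u)$ has the entries
$$R_j=u_{j+1}-p_j(u),\qquad j=1,\dots,\nu .$$
Backward induction on $j$, using (5.3), shows that

$$R(u,0)=0\quad\text{only if}\quad u=0.\tag{5.4}$$

For $x=(t,v)\in\mathbb R\times\mathbb R^\nu$, define

$$M(x)=\begin{pmatrix}tI_{2k-1}&\Psi(v)\\ \Phi(v)&T(v,t^2)\end{pmatrix},\qquad \mathcal A(x)=\begin{pmatrix}0&M(x)\\M(x)^T&0\end{pmatrix}+\tfrac12\big(\|v\|^2-t^2\big)I .$$

Writing $\sigma_j$ for the $j$th largest singular value, we have

$$f(x)=\sigma_{2k}(M(x))+\tfrac12\big(\|v\|^2-t^2\big).\tag{5.5}$$

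Since $\sigma_{2k}\ge0$, the origin is stationary. For $t\ne0$ and $v=tu$,

$$M(x)=t\begin{pmatrix}I&0\\ \Phi(u)&I\end{pmatrix}\begin{pmatrix}I_{2k-1}&0\\0&R(u,t)\end{pmatrix}\begin{pmatrix}I&\Psi(u)\\0&I\end{pmatrix}.\tag{5.6}$$

At the origin, the Jacobian of $(R_1,\dots,R_\nu)$ with respect to $(u_2,\dots,u_\nu,t)$ is the identity. The equation $R(u,t)=0$ thus defines a curve through the origin, parametrized by $u_1$. By (5.4), $t\ne0$ on this curve when $u_1\ne0$. At such points $M(t,tu)$ has rank $2k-1$, so
$$f(t,tu)=\tfrac12t^2(\|u\|^2-1)<0$$
for small $u_1\neq0$. This proves (i).

Now consider an arc $(t(s),v(s))$ of ramification $N$ with direction $y=(t_0,v_0)$. If $t_0=0$, its value is at least $\|v_0\|^2=\|y\|^2$ by (5.5).

If $t_0\ne0$ and $v_0\ne0$, the linear part of $M$ at $y$ factors as in (5.6), with $R(v_0/t_0,0)$ in the middle matrix. By (5.4) it has rank at least $2k$. Hence $f'(0;y)>0$ and the value is $+\infty$.

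It remains to treat $v_0=0$. Then $u(s)=v(s)/t(s)$ is analytic at $s=0$, and $u(0)=0$. In (5.6) the triangular factors tend to the identity and $R$ tends to zero. Thus
$$\sigma_{2k}(M)=(1+o(1))\,|t|\,\sigma_1(R).$$
Suppose that the value of the arc is less than $\|y\|^2=t_0^2$. By (5.5) there is $\kappa<1$ such that, for small $s>0$,

$$|u_{j+1}-p_j(u)|\le\kappa|t|,\qquad j=1,\dots,\nu.\tag{5.7}$$

We claim that $u_j(s)$ vanishes at $s=0$ to order exactly $N/2^{\nu+1-j}$. For $j=\nu$, (5.7) reads $|t-u_\nu^2|\le\kappa|t|$. So $u_\nu^2$ has the same order $N$ as $t$.

Suppose that $j<\nu$ and that the claim holds for all larger indices. Then $t=o(u_{j+1})$. Also $p_j(u)-u_j^2=o(u_{j+1})$, by (5.3) and $u(0)=0$. Hence (5.7) gives $u_j^2=(1+o(1))u_{j+1}$, which proves the claim for $j$.

The order of the analytic function $u_1$ is an integer, so $2^\nu$ divides $N$. This proves (ii). ∎

Let $N(r)$ be the least integer with the following property: at every stationary point of every problem (1.1) with total multiplicity $r$, positivity of the values of all arcs of ramification at most $N(r)$ implies local optimality. In the last construction we may adjoin zero rows and columns before adding the multiple of the identity, and this does not change $f$. Theorems 5.1 and 5.2 therefore give

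$$\Big\lfloor\frac{r+2}{6}\Big\rfloor^2\le\log_2N(r)\le Cr^2,\qquad r\ge4 .$$

In particular, already at an eigenvalue of multiplicity four, a point can pass the test along every parabola with a uniform margin and fail to be a local minimizer. We have not determined the best constants in these bounds.
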